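# An Accelerated Fully First-order Method for Decentralized Bilevel Optimization Whose Traffic Scales with the Description Length of the Solution Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Double-loop methods for decentralized bilevel optimization solve a strongly convex problem after every upper-level step. C²DFB (Wen et al. 2024) reduces the traffic of these solves by sending residuals against a reference point, which serves as a guess of the next message. We ask how far guessing can go: how many more bits does it take to *find* the lower-level solutions than to *describe* them?

Let $\kappa$ be the condition number, and let $K$ be the description length of the solution path, at resolution of order $\epsilon/\kappa$, in any code fixed in advance. On a fixed network, we solve all $T$ problems to accuracy $\epsilon$ with $\tilde O(\sqrt\kappa\,(K+1)+T)$ bits per link. The dimension enters only through logarithms, and heterogeneity does not enter at all.

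Lower bounds for arbitrary protocols show that this resolution is optimal, and that the factor $\sqrt\kappa$ rises to nearly $\kappa$ if only the average loss is strongly convex. For a single solution promised to lie within $\rho$ of a codeword, we determine the factor up to logarithms: it is $(\kappa\rho/\epsilon)^2$ for $\epsilon\kappa^{-3/4}\lesssim\rho\lesssim\epsilon\kappa^{-1/2}$. Local computation is unrestricted throughout.

## 1 Introduction

In decentralized hyperparameter tuning and representation learning, $m$ nodes hold upper-level (UL) losses $f_i$ and lower-level (LL) losses $g_i$. Together they solve

$$\min_{x\in\mathbb R^{d_x}}\psi(x):=\frac1m\sum_i f_i(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}\frac1m\sum_i g_i(x,y).\tag{1}$$

The C²DFB method of Wen et al. (2024) uses only gradients. Its inner loop keeps reference points for the local models and gradient trackers, and transmits compressed residuals against them.

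Reference points help when the transmitted sequences are predictable. However, these sequences depend on local gradients, which can be much more complicated than the solutions. For example, if $g_{1,2}=\frac12\|y\|^2\pm\langle Bx,y\rangle$, both local gradients can move in every coordinate while $y^*(x)$ stays at zero. Guarantees stated through a compression ratio cannot detect this. They charge for a full vector in every outer iteration.

This suggests a different benchmark. Imagine an observer who knows the whole path $y^*(x^1),\dots,y^*(x^T)$ in advance and only has to describe it. *Can the network, in which nobody knows the path, get by with nearly as few bits?*

The main difficulty is to do so without losing acceleration. We show that no method can achieve both if it relies only on strong convexity of the average loss. Our method uses the strong convexity of each local loss. Every node keeps its own weights on the candidate paths and discards weight privately. The nodes exchange just enough information to ensure that the true path survives.

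Our contributions are:

- We give an inner loop that uses $\tilde O(m\sqrt\kappa(K+1)+T)$ bits per link, without knowing $K$ (Theorem 1). For unstructured paths on a fixed network, this recovers the accelerated bound $\tilde O(\sqrt\kappa\,Td_y)$. For sparsely moving or low-rank paths it can be far smaller.
- We obtain a fully first-order method for (1) whose entire traffic obeys a bound of the same form (Theorem 2).
- We give a trade-off between traffic and the precision of the description (Theorem 3).
- We prove that the trade-off is tight in the range stated above, that the resolution in Theorem 1 is optimal in $\kappa$, and that local strong convexity is necessary (Theorem 4).

Section 2 reviews related work and Section 3 gives preliminaries. Section 4 presents the method, Section 5 its analysis, and Section 6 the lower bounds. Proofs are in the supplementary material.

## 2 Related work

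### 2.1 Decentralized bilevel optimization

Kwon et al. (2023) and Chen, Ma, and Zhang (2023) replace second-order information by differences of gradients. Wen et al. (2024) combine this with reference-point compression, in the style of Koloskova, Stich, and Jaggi (2019), and state a bound of $\tilde O(\epsilon^{-4})$ rounds. Related methods cover compression with a server (He et al. 2024), directed networks (Ma et al. 2026), and online problems (Li et al. 2026). These guarantees count iterations or vector messages. They do not adapt to a code for the solutions.

### 2.2 Bit complexity of distributed optimization

Tsitsiklis and Luo (1987) initiated this subject. Worst-case bounds grow at least linearly with the dimension $d$ (Alistarh and Korhonen 2021; Ghadiri et al. 2024). Accelerated methods use about $\sqrt\kappa$ rounds (Scaman et al. 2017), which gives $\tilde O(\sqrt\kappa\,d)$ bits per solve after rounding.

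Sublinear communication is known for $\ell_1$-bounded statistical models (Acharya et al. 2019). Ivkin et al. (2019) sketch gradients, and Simonetto et al. (2016) predict a moving optimum. We know of no published bound that is both accelerated and proportional to the description length of the solution.

Our method borrows several ideas:

- Reweighting candidates comes from Horstein (1963) and Littlestone and Warmuth (1994).
- Private elimination of candidates is inspired by the clique versus independent set protocol of Yannakakis (1991).
- Lemma 1 is an averaged form of the separation identities used in operator splitting (Spingarn 1983; Eckstein and Svaiter 2009). The scaling that produces $\sqrt\kappa$ is classical there (Lions and Mercier 1979).
- Modular arithmetic for compression appears in Lu and De Sa (2020).

## 3 Preliminary

### 3.1 Fully first-order bilevel optimization

**Assumption 1.** Each $g_i$ is $\mu$-strongly convex in $y$. The maps $\nabla f_i$, $\nabla g_i$ and $\nabla^2g_i$ are $L$-Lipschitz, and $\|\nabla_yf_i\|\le L$. We write $\kappa=L/\mu$.

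This is implied by the smoothness assumption of Wen et al. (2024). Let $f,g$ be the averages, with derivatives evaluated at $(x,y^*(x))$. Then

$$\nabla\psi(x)=\nabla_xf+\nabla^2_{xy}g\;v^*(x),\qquad v^*(x)=-[\nabla^2_{yy}g]^{-1}\nabla_yf .$$

Moreover, $\|v^*\|\le\kappa$, the map $y^*$ is $\kappa$-Lipschitz, and $\psi$ is $L_\psi$-smooth with $L_\psi=O(L\kappa^3)$ (Ghadimi and Wang 2018).

To avoid Hessians we use a variant of the penalty gradient with multiplier $\lambda$:

$$G_i(x,z,v)=\nabla f_i(x,z)+\lambda\big(\nabla g_i(x,z+v/\lambda)-\nabla g_i(x,z)\big).$$

Denote its two blocks by $G_i^x$ and $G_i^y$. As a function of $v$, the block $G_i^y$ is the gradient of a $\mu$-strongly convex, $L$-smooth function.

### 3.2 Description length

**Definition 1.** A *codebook* is a finite family $\mathcal C$ of paths $c=(c^1,\dots,c^T)$ in $\mathbb R^d$, with a probability distribution $\pi>0$. The description length of a path $a$ at resolution $\rho$ is

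$$K_\rho(a)=\min\{\ln(1/\pi(c)):\ \|c^t-a^t\|\le\rho\text{ for all }t\}.$$

An observer who knows $a$ can announce such a codeword with $\lceil K_\rho(a)/\ln2\rceil$ bits.

## 4 Decentralized Bilevel Optimization

### 4.1 Parameter notations

Subscripts $i,j$ denote nodes and superscripts $t$ denote outer steps. Norms are Euclidean. The symbol $\tilde O$ hides powers of logarithms of the problem parameters, including the dimension, $K$, $1/\epsilon$ and the inverse failure probability $1/\delta$.

### 4.2 System modeling

The nodes communicate along a spanning tree of a connected graph and share random bits. The cost is the largest number of bits sent over any link.

The inner loop faces the following *tracking problem*. At step $t$, node $i$ receives a function $r_i^t:\mathbb R^d\to\mathbb R$, which may depend on the run so far. Every node must output a point within $\epsilon$ of

$$a^t=\arg\min_y\sum_i r_i^t(y).$$

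**Assumption 2.** Each $r_i^t$ is $\mu$-strongly convex and $L$-smooth. A known $D\ge\epsilon$ bounds the norm of every $a^t$ and of every point within $\rho$ of some $c^t$.

*Remark.* No bound is placed on the local gradients or on their dissimilarity.

### 4.3 Algorithm design

**Scaling.** Fix $A\in[\sqrt\kappa,\kappa]$ and divide all functions by $A\mu$. They become $1/A$-strongly convex and $L_0$-smooth, where $L_0=\kappa/A\in[1,A]$. Put

$$\alpha=\frac1{2A},\qquad\theta=10^{-4}\alpha .$$

We drop the index $t$ from $r_i^t$ and $a^t$, and write $X_i(y)=(y,\nabla r_i(y))$. Averaging the strong convexity and cocoercivity inequalities gives

$$Q_i(y,y'):=\langle y-y',\nabla r_i(y)-\nabla r_i(y')\rangle\ \ge\ \alpha\|X_i(y)-X_i(y')\|^2.\tag{2}$$

**Reference points.** Node $i$ keeps a private probability vector $w_i$ on $\mathcal C$. Its *core at level $\tau$* consists of masses $0\le n(c)\le w_i(c)$ and points $y^c$ with $\|y^c-c^t\|\le\rho$ that attain

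$$F_i=\min\Big\{\tau\Big(1-\sum_cn(c)\Big)+\frac12\sum_{c,c'}n(c)n(c')\,Q_i(y^c,y^{c'})\Big\}.\tag{3}$$

Thus the node keeps a tight cluster of candidates and pays $\tau$ per unit of weight left out. Let $p_i=1-\sum_cn(c)$ be the weight left out. Keeping a single codeword shows that $p_i<1$, so $\nu_i=n/(1-p_i)$ is a probability vector.

The node's reference point is the pair $(y_i,s_i)=\mathbb E_{\nu_i}X_i(y^c)$. It guesses both the solution and the local gradient there. Define also

$$P_i(y)=\mathbb E_{\nu_i}Q_i(y,y^c),\qquad V_i=\tfrac12\mathbb E_{\nu_i}P_i(y^c),\qquad M_i(y)=y+\nabla r_i(y)-y_i-s_i .$$

If $n(c)=0$, the point $y^c$ does not affect (3), and we choose it to minimize $P_i$ on its ball. Ties are broken by a fixed measurable rule.

**Residuals.** The only vectors that the nodes measure are

$$u_i=y_i-\frac1m\sum_j(y_j-s_j).$$

They use two routines, built from a few random projections at precision $\chi$ (Propositions 1 and 2).

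- A *norm test* gives node $i$ a number $N_i$. It is *accurate* if $\big|N_i-\|u_i\|\big|\le0.1\|u_i\|+\chi$ for all $i$.
- A *sketch at scale $U$* gives node $i$ a random vector $\tilde u_i$. If $\|u_i\|\le U$, then for every $\zeta\in\mathbb R^d$,

$$\|\mathbb E\tilde u_i-u_i\|\le2\chi,\qquad \mathbb E\,e^{\langle\tilde u_i-\mathbb E\tilde u_i,\zeta\rangle}\le e^{U^2\|\zeta\|^2/2}.\tag{4}$$

The algorithm has a smallest scale $S_{\min}$, and we require

$$L_0\rho\le\frac{S_{\min}}{100\sqrt m},\qquad \chi=\frac{\sqrt\alpha\,S_{\min}}{100\sqrt m}.\tag{5}$$

Let $S_{\max}$ be the smallest number $2^{j/2}S_{\min}$, with $j\ge0$ an integer, that is at least $10L_0D$.

> **Algorithm 1: Outer loop.** Start from $x_i^0=0$ and put $\beta=1/L_\psi$. Use three copies of IN, with accuracies $\epsilon_z,\epsilon_v,\epsilon_x$. For $t=0,\dots,T-1$:
>
> 1. $z_i\leftarrow$ IN applied to the functions $g_i(x_i^t,\cdot)$.
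> 2. $v_i\leftarrow$ IN applied to the functions with gradients $G_i^y(x_i^t,z_i,\cdot)$.
> 3. $h_i\leftarrow G_i^x(x_i^t,z_i,v_i)$.
> 4. $x_i^{t+1}\leftarrow$ IN applied to the functions $x\mapsto\frac\mu2\|x-x_i^t+\beta h_i\|^2$.

> **Algorithm 2: Inner loop IN.** The weights start at $w_i=\pi$ and are kept between calls. Repeat:
>
> 1. For $S=S_{\max},S_{\max}/\sqrt2,\dots,S_{\min}$, compute the cores at level $\tau=S^2/\theta$ and run a norm test. Call $S$ *active* if $F_i\ge S^2$ or $N_i\ge S$ for some $i$. Stop this search at the first active scale.
> 2. If no scale is active, node $i$ returns its point $y_i$ from scale $S_{\min}$.
> 3. Otherwise draw a sketch with $U=3S$. Node $i$ multiplies each $w_i(c)$ by $e^{-\ell_i(c)}$ and renormalizes, where
> $$\ell_i(c)=\frac{0.9P_i(y^c)-V_i+\langle\tilde u_i,M_i(y^c)\rangle}{10\tau}.$$

We call each execution of step 3 an *update*.

## 5 Convergence analysis

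### 5.1 Value functions framework

The value function of a node is its total weight before renormalization. We show that these totals shrink, while the product over nodes of the weights of an accurate codeword does not. This can continue only until the codeword's initial disadvantage $K$ is used up.

The first lemma protects the true solution.

**Lemma 1.** For any cores,
$$\sum_i\big[P_i(a)-V_i+\langle u_i,M_i(a)\rangle+\|u_i\|^2\big]=0 .$$

**Lemma 2.** A core satisfies the following, with the node index omitted.

1. $F=\tau p+(1-p)^2V$.
2. $P(y)\ge\alpha\|X(y)-(y_i,s_i)\|^2\ge\frac\alpha2\|M(y)\|^2$ for all $y$.
3. $P(y^c)\le P(y)$ whenever $\|y-c^t\|\le\rho$.
4. $(1-p)P(y^c)\le\tau$ if $n(c)>0$, and $(1-p)P(y^c)\ge\tau$ if $n(c)<w(c)$.

Cores may change discontinuously with $\tau$. The next lemma shows that the search nevertheless cannot overshoot.

**Lemma 3.** Suppose all norm tests are accurate. At the scale where a search ends, $p_i\le10^{-4}$ and $\|u_i\|\le2.2S$ for every $i$.

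**Lemma 4.** Under the conclusion of Lemma 3,
$$\mathbb E\sum_cw_i(c)e^{-\ell_i(c)}\le e^{-0.03F_i/\tau}.$$

Define the *progress* of an update as

$$\Gamma=\frac1\tau\sum_i\big[0.03F_i+0.05\|u_i\|^2+0.005P_i(a)\big].$$

**Lemma 5.** With probability at least $1-\delta$, all norm tests are accurate and the following holds at all times. Every codeword $c$ that has stayed within $\rho$ of the minimizers satisfies

$$\sum_{\text{updates so far}}(\Gamma-0.001\,\theta)\le2m\ln\frac{3m}{\delta\,\pi(c)} .$$

On this event, $\Gamma\ge0.03\,\theta$ at every active scale.

### 5.2 Convergence results

**Theorem 1.** Under Assumption 2, run Algorithm 2 with

$$A=\sqrt\kappa,\qquad S_{\min}=\frac{\alpha\epsilon}{2\sqrt m},\qquad\rho=\frac{\epsilon}{400m\kappa}.$$

With probability at least $1-\delta$, every output at step $t$ is within $\epsilon$ of $a^t$. On the same event, if $K=K_\rho(a)$ is finite, all $T$ calls terminate and together cost

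$$\tilde O\big(m\sqrt\kappa\,(K+1)+T\big)\quad\text{bits per link}.$$

For common structures, the fine resolution affects $K$ only through a logarithm.

**Corollary 1.** There is a single codebook for which:

1. $K=\tilde O(k+1)$ if $a$ is within $\rho/2$ of a path that starts from $0$ and changes $k$ coordinates in total;
2. $K=\tilde O(k(d+T))$ if $a$ stays within $\rho/2$ of an unknown subspace of dimension $k\ge1$;
3. $K=\tilde O(Td)$ for every path.

In Algorithm 1, let $x^0=0$ and let $x^{t+1}=\frac1m\sum_i(x_i^t-\beta h_i)$ be the exact minimizer in step 4. The *solution path* is $\big(y^*(x^t),v^*(x^t),x^{t+1}\big)_{t<T}$.

**Theorem 2.** Under Assumption 1, suppose that $\Delta\ge\psi(0)-\inf\psi$ and a bound on $\|y^*(0)\|$ are known. Put $\omega=1/(400m\kappa)$ and

$$\epsilon_v=\frac\epsilon{8L},\quad\epsilon_z=\frac{\omega\epsilon_v}{16\kappa^2},\quad\epsilon_x=\min\Big\{\frac{\omega\epsilon_z}{2\kappa},\frac{\beta\epsilon}4\Big\},\quad\lambda\ge\frac{2\kappa^3}{\omega\epsilon_v},\quad T=\Big\lceil\frac{3L_\psi\Delta}{\epsilon^2}\Big\rceil .$$

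Take any codebook that covers all paths in the a priori bounded region at resolution $\omega\epsilon_x/2$. Let $K$ be the description length of the realized solution path at this resolution. With probability at least $1-\delta$,

$$\frac1T\sum_{t<T}\|\nabla\psi(x^t)\|^2\le\epsilon^2,\qquad\max_{i,t}\|x_i^t-x^t\|\le\epsilon_x,$$

and Algorithm 1 costs $\tilde O(m\sqrt\kappa(K+1)+T)$ bits per link.

The covering condition is harmless, because mixing any codebook with a net adds at most $\ln2$ to $K$.

A coarser description suffices when its existence is promised in advance.

**Theorem 3.** Under Assumption 2, let $T=1$. Suppose that $a$ is promised to lie within $\rho\le\epsilon/(2\cdot10^4\sqrt{m\kappa})$ of a known set of at most $e^K$ points, where $K\ge1$. With probability at least $1-\delta$, all nodes can find $a$ to accuracy $\epsilon$ using

$$\tilde O\Big(m\Big(\sqrt\kappa+m\,\frac{\kappa^2\rho^2}{\epsilon^2}\Big)K\Big)\quad\text{bits per link}.$$

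## 6 Lower bounds

The following bounds concern the tracking problem on two nodes. They apply to all measurable interactive protocols with shared randomness that succeed with probability at least $0.9$. Here $C$ is a large absolute constant, and $T=1$ in parts (b) to (d).

**Theorem 4.**

**(a)** Tracking a family of $N$ paths, any two of which are more than $2\epsilon$ apart at some step, needs at least $\log_2(0.9N)$ bits.

**(b)** Let $\kappa\ge6$ and let $d$ be even. Suppose a protocol succeeds whenever $\|a\|\le3\epsilon$. Suppose also that it uses at most $B$ bits, with probability at least $0.9$, whenever $\|a\|\le6\epsilon/\kappa$. Then $B=\Omega(d^{1/3})$.

**(c)** Let $C\epsilon/\kappa\le\rho\le\epsilon/\sqrt\kappa$ and $K\ge2\ln\kappa$. There is a set of at most $e^K$ points, in dimension at most $\kappa K$, for which finding a solution promised to lie within $\rho$ of the set needs
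$$\Omega\big((\kappa\rho/\epsilon)^2K/\log\kappa\big)\ \text{bits}.$$

**(d)** Let $\kappa\ge C$ and $K\ge2\ln\kappa$. Suppose the local functions are only convex and $L$-smooth, with a $\mu$-strongly convex average. Then there is such a set for which $\Omega(\kappa K/\log\kappa)$ bits are needed, even with $\rho=0$.

Part (a) shows that the description length must be paid. Part (b) shows that Theorem 1 fails at resolution $6\epsilon/\kappa$: give the codeword $0$ weight $1/2$ and spread the rest over a net.

Part (c) matches Theorem 3 up to logarithms for $\rho\ge\epsilon\kappa^{-3/4}$. In this range, halving $\rho$ divides the cost per described bit by four. Part (d) and Theorem 1 together separate local from global strong convexity by a factor of nearly $\sqrt\kappa$.

## 7 Conclusion

Under the assumptions of C²DFB, a fixed network can find its solution path with $\tilde O(\sqrt\kappa)$ bits for each bit needed to describe it, plus a polylogarithmic cost per step. This holds for every code and for arbitrarily heterogeneous data.

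Three limitations remain. We do not prove that $\sqrt\kappa$ is necessary when $\rho\ll\epsilon\kappa^{-3/4}$. We have not optimized the dependence on $m$. Finally, (3) is a nonconvex problem over a codebook that may be exponentially large. The method therefore establishes a communication bound without being computationally practical, and we report no experiments.

# Supplementary Material

Appendix A fixes notation and Appendix B contains the proofs.

## A Notations

In the analysis of the inner loop, functions are scaled as in Section 4.3. Put $\hat y=\frac1m\sum_j(y_j-s_j)$, so that $u_i=y_i-\hat y$.

We have $\|y_j\|\le D$, $\|s_j-\nabla r_j(a)\|\le2L_0D$ and $\sum_j\nabla r_j(a)=0$. Hence, however large the local gradients are,

$$\|\hat y\|\le3L_0D,\qquad\|u_i\|\le4L_0D.\tag{6}$$

By (5), both $\chi$ and $L_0\rho$ are at most $0.01S$ at every scale. Expectations over a sketch are conditional on the past.

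## B Proofs

### B.1 Propositions

A *probe* draws a fresh shared uniform vector $\xi\in\{\pm1\}^d$ and gives each node $i$ a reading within $\chi$ of $\langle\xi,u_i\rangle$.

**Proposition 1.** A probe costs $O(\log(mdL_0D/\chi))$ bits per link. A norm test that is accurate with probability $1-\delta'$ needs $O(\log(2m/\delta'))$ probes.

*Proof.* Node $j$ rounds $\langle\xi,y_j-s_j\rangle/\chi$ to the nearest integer. By (6), the sum of these integers has absolute value at most $m(3\sqrt dL_0D/\chi+1)$. The nodes add along the tree modulo an integer larger than twice this bound, and broadcast the result. This recovers the sum exactly, and hence $\langle\xi,\hat y\rangle$ up to $\chi$. Node $i$ subtracts it from $\langle\xi,y_i\rangle$.

Let $N_i$ be the root mean square of $q$ readings. The mean of $q$ copies of $\langle\xi,u_i\rangle^2$ lies within $10\%$ of $\|u_i\|^2$, except with probability $2e^{-\Omega(q)}$ (Achlioptas 2003). Rounding changes $N_i$ by at most $\chi$. A union bound over $i$ finishes the proof. ∎

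We run the $j$-th norm test with $\delta'=\delta/(6j^2)$. All tests are then accurate with probability at least $1-\delta/3$.

**Proposition 2.** For $U\ge\chi$, a sketch satisfying (4) needs $O(\log(2U/\chi))$ probes.

*Proof.* Put $h^2=4\ln(2U/\chi)$ and $q=\lceil4h^2\rceil$. Let $Z$ be $\xi$ times the node's reading clipped to $[-hU,hU]$. Let $\tilde u_i$ be the average of $q$ independent copies of $Z$.

With an independent copy $Z'$, Jensen's inequality, symmetry and convexity of $\cosh$ give

$$\mathbb Ee^{\langle Z-\mathbb EZ,\zeta\rangle}\le\mathbb E\cosh\langle Z-Z',\zeta\rangle\le\mathbb E\cosh(2hU\langle\xi,\zeta\rangle)\le e^{2h^2U^2\|\zeta\|^2}.$$

Applying this to $\zeta/q$ for each of the $q$ copies proves the second part of (4).

Write $Z=\xi(\langle\xi,u_i\rangle+R)$, so that $|R|\le\chi+(|\langle\xi,u_i\rangle|-hU)_+$. By Hoeffding's inequality,

$$\mathbb E(|\langle\xi,u_i\rangle|-hU)_+^2\le\int_0^\infty4s\,e^{-(hU+s)^2/(2U^2)}ds\le4U^2e^{-h^2/2}=\chi^2 .$$

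The coordinates of $\xi$ are orthonormal random variables. Therefore $\|\mathbb EZ-u_i\|=\|\mathbb E\xi R\|\le(\mathbb ER^2)^{1/2}\le2\chi$. ∎

### B.2 Lemmas for the inner loop

**Proof of Lemma 1.** Expanding $Q_i$ around the mean $(y_i,s_i)$ gives

$$P_i(y)=\langle y-y_i,\nabla r_i(y)-s_i\rangle+\mathbb E_{\nu_i}\langle y^c-y_i,\nabla r_i(y^c)-s_i\rangle .$$

Averaging this over $y=y^c$ shows that the last term equals $V_i$. The $i$-th summand in the lemma is therefore

$$\langle a-y_i+u_i,\ \nabla r_i(a)-s_i+u_i\rangle .$$

The first factor equals $a-\hat y$ for every $i$. The second factors sum to $0+\sum_i(y_i-s_i)-m\hat y=0$. ∎

**Proof of Lemma 2.** Part 1 follows from the definitions. Part 2 follows from (2), Jensen's inequality and $\|b+b'\|^2\le2\|b\|^2+2\|b'\|^2$.

Part 3 holds by construction if $n(c)=0$. Otherwise, $Q(y^c,y^c)=0$, optimality in $y^c$, and $Q\ge0$ give

$$P(y^c)=\sum_{c'\ne c}\nu(c')Q(y^c,y^{c'})\le\sum_{c'\ne c}\nu(c')Q(y,y^{c'})\le P(y).$$

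For part 4, the objective in (3) is affine in each single mass $n(c)$, with slope $(1-p)P(y^c)-\tau$. Optimality gives the stated signs. ∎

**Proof of Lemma 3.** The scale $S_{\max}$ is inactive. Indeed, keeping all the weight gives $F_i\le2L_0D^2<S_{\max}^2$, and (6) gives $N_i\le4.4L_0D+\chi<S_{\max}$.

At any inactive scale $S$,

$$p_i\le\theta,\qquad V_i\le1.01S^2,\qquad\|u_i\|\le\frac{1.01}{0.9}S\le1.13S.\tag{7}$$

This settles the case in which no scale is active.

Otherwise let $S$ be the first active scale, with level $\tau$. Use primes for the preceding scale $\sqrt2S$, whose level is $2\tau$. Fix a node. The value of (3) is nondecreasing in $\tau$, so $F\le F'<2S^2$. Hence $p\le2\theta\le10^{-4}$ and $p'\le\theta$.

The distributions $\nu$ and $\nu'$ are within $p$ and $p'$ of $w$ in total variation. They are therefore within $3\theta$ of each other, and their supports intersect.

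By Lemma 2(2,4), for $c$ in the support of $\nu$, the point $X(y^c)$ is within $1.001\sqrt{\tau/\alpha}$ of the reference point. The same holds for $\nu'$ with $2\tau$ in place of $\tau$. In both cores,

$$\|X(y^c)-X(c^t)\|\le\sqrt2L_0\rho\le0.015S\le10^{-4}\sqrt{\tau/\alpha}.$$

Thus the points $X(c^t)$, over the union of the two supports, form a set of diameter at most $5\sqrt{\tau/\alpha}$. The two reference points differ by at most

$$3\theta\cdot5\sqrt{\tau/\alpha}+2\cdot0.015S=0.18S .$$

This holds at every node, so $\|u_i-u_i'\|\le0.54S$. By (7), $\|u_i'\|\le1.13\sqrt2S\le1.6S$. Hence $\|u_i\|\le2.2S$. ∎

**Proof of Lemma 4.** Omit the node index. For a codeword $c$, put

$$b=\frac{P(y^c)}{10\tau},\qquad\zeta=\frac{M(y^c)}{10\tau},\qquad x=-\langle\mathbb E\tilde u,\zeta\rangle .$$

We have $U^2=9\theta\tau$ and $\|\mathbb E\tilde u\|\le2.2S+2\chi\le U$. Lemma 2(2) gives

$$x^2\le U^2\|\zeta\|^2\le2\cdot10^{-4}\,b.\tag{8}$$

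By (4), $\mathbb Ee^{-\ell(c)}\le e^{0.1V/\tau}e^{x-0.89b}$. We bound the last factor using Lemma 2(4).

- If $n(c)>0$, then $b\le0.101$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
$$e^{x-0.89b}\le1+x-0.89b+2x^2+1.6b^2\le1+x-0.7b.$$
- If $n(c)<w(c)$, then $b\ge0.1$. By (8), $|x|\le0.045b$, so $e^{x-0.89b}\le e^{-0.0845}\le0.92$.

Split $w=n+(w-n)$ and apply the two bounds to the two parts. Since $\mathbb E_\nu x=0$ and $\mathbb E_\nu b=0.2V/\tau$,

$$\mathbb E\sum_cw(c)e^{-\ell(c)}\le e^{0.1V/\tau}\Big(1-0.14(1-p)\frac V\tau-0.08p\Big)\le e^{-0.03(V/\tau+p)} .$$

Finally, $F/\tau\le V/\tau+p$ by Lemma 2(1). ∎

**Proof of Lemma 5.** Stop the process at the first inaccurate norm test. For each node, consider

$$\sum_c\pi(c)\exp\sum_{\text{updates}}\Big[0.03\frac{F_i}\tau-\ell_i(c)\Big],\qquad
\sum_c\pi(c)\exp\sum_{\text{updates}}\Big[\langle\tilde u_i-\mathbb E\tilde u_i,\zeta\rangle-10^{-4}b\Big].$$

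Here $b$ and $\zeta$ are as in the preceding proof. Both processes are nonnegative supermartingales that start at $1$: the first by Lemmas 3 and 4, and the second by (4) and (8).

By Ville's inequality, such a process ever exceeds $3m/\delta$ with probability at most $\delta/(3m)$. So with probability at least $1-\delta$, all tests are accurate and none of the $2m$ processes exceeds this value.

On this event, keep only the term of $c$ in the two processes of node $i$. Taking logarithms and adding gives

$$\sum_{\text{updates}}\frac{0.03F_i-0.1H_i}\tau\le2\ln\frac{3m}{\delta\pi(c)},\tag{9}$$

where $H_i=0.9001P_i(y^c)-V_i+\langle\mathbb E\tilde u_i,M_i(y^c)\rangle$. This holds for all $c$ simultaneously, so $c$ may be chosen in hindsight.

Now suppose $\|c^t-a\|\le\rho$. By (4) and Lemma 2(2), replacing $\mathbb E\tilde u_i$ by $u_i$ changes $H_i$ by at most

$$2\chi\sqrt{2P_i(y^c)/\alpha}\le0.04P_i(y^c)+50\chi^2/\alpha .$$

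Lemma 2(3) gives $P_i(y^c)\le P_i(a)$. Also, $\|M_i(y^c)-M_i(a)\|\le4L_0\rho$, and $4L_0\rho\|u_i\|\le\frac12\|u_i\|^2+8L_0^2\rho^2$. Therefore

$$H_i\le0.95P_i(a)-V_i+\langle u_i,M_i(a)\rangle+\tfrac12\|u_i\|^2+8L_0^2\rho^2+50\chi^2/\alpha .$$

Summing over $i$ and using Lemma 1 and (5),

$$\sum_iH_i\le-0.05\sum_iP_i(a)-\tfrac12\sum_i\|u_i\|^2+0.01S_{\min}^2 .$$

Sum (9) over $i$, insert this bound, and use $S_{\min}^2/\tau\le\theta$. This proves the main inequality.

At an active scale, some node has $F_i\ge S^2$ or $\|u_i\|\ge(S-\chi)/1.1\ge0.9S$. In either case $\Gamma\ge0.03S^2/\tau=0.03\theta$. ∎

### B.3 Proof of Theorem 1 and Corollary 1

The parameters of Theorem 1 satisfy (5). We work on the event of Lemma 5.

*Correctness.* When a call returns, (7) holds with $S=S_{\min}$. By Lemma 2(2),

$$|\langle u_i,M_i(a)\rangle|\le\tfrac12P_i(a)+\|u_i\|^2/\alpha.$$

Lemma 1 and $\alpha\le1/2$ then give

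$$\sum_iP_i(a)\le2\sum_i\big(V_i+\|u_i\|^2/\alpha\big)\le4mS_{\min}^2/\alpha=\alpha\epsilon^2 .$$

Since $P_i(a)\ge\alpha\|a-y_i\|^2$, every output is within $\epsilon$ of $a$.

*Cost.* Every update occurs at an active scale and contributes at least $0.02\theta$ to the sum in Lemma 5. The number of updates is therefore

$$N\le2\cdot10^6\,m\sqrt\kappa\,\big(K+\ln(3m/\delta)\big).$$

There are $N+T$ searches, each over logarithmically many scales. Each scale needs one norm test and two bits per link to decide whether it is active. Propositions 1 and 2 give the stated cost. ∎

*Proof of Corollary 1.* In case 1, round the coordinates to a grid of width $\rho/\sqrt d$. Each change is specified by a time, a coordinate and a value, which takes $O(\log(dTD/\rho))$ bits.

In case 2, round an orthonormal basis and the $kT$ coefficients. This specifies $k(d+T)$ numbers with $O(\log(dD/\rho))$ bits each. In case 3, round all $Td$ coordinates.

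Mix the uniform distributions on these families, with weights proportional to $2^{-k}$ within each of the first two cases. ∎

### B.4 Proof of Theorem 2

Each copy of IN uses its own component of the codewords, the parameters of Theorem 1, and failure probability $\delta/3$. We argue by induction on $t$, on the event that all three copies succeed.

Suppose $\|x_i^t-x^t\|\le\epsilon_x$ for all $i$. Write $y^*=y^*(x^t)$ and $v^*=v^*(x^t)$. Let $\tilde y$ and $\tilde v$ be the exact minimizers in steps 1 and 2.

The average of $\nabla_yg_i(x_i^t,y^*)$ has norm at most $L\epsilon_x$. As in Lemma 2 of Wen et al. (2024), strong convexity gives

$$\|\tilde y-y^*\|\le\kappa\epsilon_x\le\omega\epsilon_z/2.\tag{10}$$

Hence $\|(x_i^t,z_i)-(x^t,y^*)\|\le2\epsilon_z$. By Taylor's theorem and $\|v^*\|\le\kappa$,

$$\Big\|\frac1m\sum_iG_i(x_i^t,z_i,v^*)-(\nabla\psi(x^t),0)\Big\|\le4L\kappa\epsilon_z+\frac{L\kappa^2}{2\lambda}\le\frac{\mu\omega\epsilon_v}2 .$$

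The $y$-block of this inequality and strong convexity give

$$\|\tilde v-v^*\|\le\omega\epsilon_v/2.\tag{11}$$

Since $G_i$ is $L$-Lipschitz in $v$, the $x$-block gives $\|\frac1m\sum_ih_i-\nabla\psi(x^t)\|\le2L\epsilon_v=\epsilon/4$. Thus

$$x^{t+1}=x^t-\beta(\nabla\psi(x^t)+e^t),\qquad\|e^t\|\le\epsilon/4+\epsilon_x/\beta\le\epsilon/2.$$

Smoothness of $\psi$ yields

$$\psi(x^{t+1})\le\psi(x^t)-\frac\beta2\|\nabla\psi(x^t)\|^2+\frac{\beta\epsilon^2}8.\tag{12}$$

Step 4 restores the induction hypothesis. Summing (12) bounds the mean squared gradient by $2L_\psi\Delta/T+\epsilon^2/4\le\epsilon^2$.

Inequality (12) for the earlier steps also gives $\|\nabla\psi(x^t)\|^2\le2L_\psi(\Delta+T\beta\epsilon^2/8)$. So $x^{t+1}$, $\tilde y$ and $\tilde v$ lie in a known ball of polynomial radius. This is the region in the theorem, and it verifies Assumption 2 before each call. Formally, each copy is stopped if that bound is violated, which does not happen on the event considered.

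Each call terminates because the codebook covers this region. By (10) and (11), a codeword within $\omega\epsilon_x/2$ of the solution path is within $\omega\epsilon_z$, $\omega\epsilon_v$ and $\omega\epsilon_x$ of the three sequences of exact minimizers. Theorem 1 now gives the cost. ∎

### B.5 Proof of Theorem 3

Use the uniform distribution on the set, and put

$$A=\max\{\sqrt\kappa,\ 2\cdot10^8m\kappa^2\rho^2/\epsilon^2\}\le\kappa,\qquad S_{\min}=\sqrt\theta\,\epsilon .$$

These parameters satisfy (5). Modify Algorithm 2 so that, when no scale is active, it performs an update at $S_{\min}$ instead of returning. Lemma 3 covers this case, so Lemmas 4 and 5 still apply.

Let $K'=K+\ln(3m/\delta)$ and run $N=\lceil200mK'/\theta\rceil$ updates. This costs $\tilde O(mAK)$ bits per link.

Call an update *bad* if $\|y_i-a\|>\epsilon/3$ for some $i$. A bad update at an active scale has $\Gamma\ge0.03\theta$. At an inactive scale we have $\tau=\epsilon^2$, so a bad update has $\Gamma\ge0.005\alpha/9\ge0.03\theta$ as well.

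Since $\Gamma\ge0$ always, Lemma 5 gives

$$0.03\,\theta N_{\rm bad}-0.001\,\theta N\le2mK' .$$

Hence $N_{\rm bad}\le N/3+N/30<N/2$.

Each node outputs one of its $N$ points $y_i$ that is within $2\epsilon/3$ of more than half of them. Any point from a good update qualifies. Any qualifying point is within $2\epsilon/3$ of a good one, and hence within $\epsilon$ of $a$. ∎

### B.6 Proof of Theorem 4

**(a)** Take $r_1^t=\frac\mu2\|y-2a^t\|^2$ and $r_2^t=\frac\mu2\|y\|^2$. Correct outputs of node 2 identify the path. For fixed random bits, a $B$-bit protocol produces at most $2^B$ output sequences at node 2. Averaging over a uniformly random path gives $2^B/N\ge0.9$.

**(b)** In the Vector-in-Subspace problem, node 1 has a unit vector $u\in\mathbb R^d$ and node 2 has a subspace $H$ of dimension $d/2$. They must distinguish $u\in H$ from $u\in H^\perp$. Every measurable protocol with error at most $1/3$ needs $\Omega(d^{1/3})$ bits (Klartag and Regev 2011, Theorem 4.2).

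With $\Pi_H$ the orthogonal projection, set

$$r_1=\tfrac\mu2\|y\|^2-6\mu\epsilon\langle u,y\rangle,\qquad r_2=\tfrac\mu2\|y\|^2+\tfrac{L-\mu}2\|\Pi_Hy\|^2 .$$

If $u\in H$, then $a=6\epsilon u/(\kappa+1)$. If $u\in H^\perp$, then $a=3\epsilon u$.

Run the given protocol for at most $B$ bits. Answer $u\in H$ exactly when it has finished and the output of node 1 has norm below $2\epsilon$. The error is at most $0.2$, so $B=\Omega(d^{1/3})$. The bound of Wang (2026) for the same problem improves this to $\Omega(\sqrt d)$.

For the remaining parts we need a search version of set disjointness. Its proof follows the method of Bar-Yossef et al. (2004).

**Lemma 6.** Suppose the nodes hold $k$ pairs of sets $E_1^t,E_2^t\subseteq[n]$, each pair with exactly one common element $J_t$. Suppose that on every input, node 1 finds an expected fraction at least $0.85$ of these elements. Then, for $n$ above an absolute constant, the protocol needs $\Omega(kn)$ bits.

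*Proof.* Append the answers to the transcript, so that its length is at most $B'=B+k\lceil\log_2n\rceil$. Draw the $J_t$ independently and uniformly. For every other cell $(t,j)$, a fair switch selects one node. That node's membership bit is uniform, and the other node's bit is $0$.

Condition on $J$, the switches and the shared randomness. The cells are then independent. Hence $B'$ is at least the sum, over cells, of the conditional mutual information between the cell and the transcript.

We use three facts about the Hellinger distance $\mathsf h$ (Bar-Yossef et al. 2004):

- A uniform bit that selects between laws $\mathsf P$ and $\mathsf P'$ has mutual information at least $\mathsf h^2(\mathsf P,\mathsf P')$ with the sample.
- Transcript laws of private-coin protocols satisfy $\mathsf h(\mathsf P_{x,y},\mathsf P_{x',y'})=\mathsf h(\mathsf P_{x,y'},\mathsf P_{x',y})$.
- $\mathsf h^2\ge\frac12\mathrm{TV}^2$.

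Fix $t$ and two positions $j\ne j'$. Condition on the shared randomness, the other common elements, and the switches of all other cells. The remaining cells act as private randomness. Let $\mathsf P_{x,y}$ be the transcript law when the two nodes' bits at $(j,j')$ are $x$ and $y$. This law is defined even for inputs outside the promise.

Given $J_t=j$, the information about cell $(t,j')$ is at least the expectation of

$$\tfrac12\mathsf h^2(\mathsf P_{10,10},\mathsf P_{11,10})+\tfrac12\mathsf h^2(\mathsf P_{10,10},\mathsf P_{10,11})\ge\tfrac14\mathsf h^2(\mathsf P_{11,10},\mathsf P_{10,11})=\tfrac14\mathsf h^2(\mathsf P_{11,11},\mathsf P_{10,10}).$$

Add the same bound with $j$ and $j'$ exchanged. By the triangle inequality, the sum is at least $\frac1{16}\mathbb E\,\mathrm{TV}^2(\mathsf P_{10,10},\mathsf P_{01,01})$.

The correct answers under these two laws differ. So the total variation, averaged over $t$, the pair and the conditioning, is at least $2\cdot0.85-1=0.7$. By Jensen's inequality,

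$$B'\ge\frac kn\binom n2\frac{0.49}{16}\ge\frac{k(n-1)}{70}.$$

Subtracting $k\lceil\log_2n\rceil$ proves the lemma. ∎

For parts (c) and (d), let $k=\lfloor K/(2\ln\kappa)\rfloor$ and rescale space so that $\epsilon=\sqrt k/50$. For $y=(y^1,\dots,y^k)\in(\mathbb R^n)^k$, define

$$r_i(y)=\sum_{t=1}^k\Big[\tfrac12(\mathbf 1^\top y^t-1)^2+\Lambda\sum_{j\notin E_i^t}(y_j^t)^2\Big]+\frac\sigma2\|y\|^2 .$$

In one block, the average of the two functions is

$$\tfrac12(\mathbf 1^\top y-1)^2+\tfrac12\sum_j(\sigma+\Lambda q_j)y_j^2 ,$$

where $q_J=0$ and $q_j\in\{1,2\}$ for $j\ne J$.

**(c)** Take $\sigma=1$, $\Lambda=\kappa/4$ and $n=\lfloor(\kappa\rho/(100\epsilon))^2\rfloor\le10^{-4}\kappa$. Each $r_i$ is $1$-strongly convex and $\kappa$-smooth. In each block the minimizer is

$$y_j=\frac b{1+\Lambda q_j},\qquad b=\Big(2+\sum_{j\ne J}\frac1{1+\Lambda q_j}\Big)^{-1}\in\Big[\frac13,\frac12\Big].$$

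The number $b$ takes at most $n$ values, since it depends only on how many $q_j$ equal $1$. Use all vectors whose blocks have the form $b\,e_J$. There are at most $n^{2k}\le e^K$ of them. Every other coordinate of the minimizer is at most $2/\kappa$, so its distance to this set is at most $2\sqrt{kn}/\kappa\le\rho$.

An $\epsilon$-accurate output has error at least $0.1$ in at most $100\epsilon^2=0.04k$ blocks. In every other block, its largest coordinate is $J$. The expected fraction of correct answers is therefore at least $0.9\cdot0.96>0.85$. Lemma 6 gives the bound $\Omega(kn)$, as claimed.

**(d)** Take $\sigma=0$ and $\Lambda=n=\lfloor\kappa/6\rfloor$. Each $r_i$ is convex and $3n$-smooth. In each block,

$$\|y\|^2\le2(\mathbf 1^\top y)^2+(2n-1)\sum_{j\ne J}y_j^2 .$$

So the average is $\frac12$-strongly convex, and the condition number is at most $\kappa$. The minimizer is exactly $(e_{J_1},\dots,e_{J_k})$, one of $n^k\le e^K$ points. The decoding argument of part (c) and Lemma 6 give $\Omega(kn)=\Omega(\kappa K/\log\kappa)$. ∎
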